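# A SHORT PROOF OF CONTRACTIVITY FOR THE REAL-TIME ITERATION SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contractivity theorem of Diehl, Bock, and Schlöder for real-time iterations is derived from a single inclusion between balls. The setting is theirs: equality constrained problems on shrinking horizons, compatible norms, $\kappa$- and $\omega$-conditions on a sufficiently large domain, a small first step, and no later disturbances. Each iterate is given a ball, and the ball of the next iterate is shown to lie in its projection, whether or not the horizon is shortened. Well definedness, contraction, and the distance to stationary points all follow, with the original constants. If the Hessian of the Lagrangian is bounded as a quadratic form, the same balls give the bound on the excess cost over the stationary trajectory.

**Key words.** real-time iterations, Newton-type methods, nested balls, nonlinear model predictive control, shrinking horizons

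**AMS subject classifications.** 49N35, 65H10, 90C30, 90C55, 93C55

## 1. Introduction.

A predictive controller must answer each measurement before the next one arrives, and often cannot solve its optimization problem in that time. The *real-time iteration* scheme of Diehl et al. [4] therefore spends one Newton-type step on each problem and hands the result on to the next. Its basic justification on shrinking horizons is the local contractivity theorem of Diehl, Bock, and Schlöder [3, Theorem 4.1]; see also [2]. For an undisturbed process, under the conditions recalled in section 4, the steps contract and the iterates approach stationary points, although both the problem and its dimension keep changing.

Nominal stability of the scheme is studied in [5], and Pannek, Michael, and Gerdts [9] quote the contractivity theorem as an ingredient of a general stability framework. Tracking estimates for related schemes are due, among others, to Tran Dinh, Savorgnan, and Diehl [11], Liao-McPherson, Nicotra, and Kolmanovsky [8], Zanelli, Tran-Dinh, and Diehl [12], and Frey, Nurkanović, and Diehl [7]. These estimates start from given solutions, whereas the theorem of [3] also produces the stationary points. For that theorem we know of no earlier proof simpler than the original one.

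The original proof consists of three arguments. The first estimates a real-time step. The second expands each iterate as a sum of projected steps, lifts it to the initial space, and sums a geometric series. The third is a separate convergence proof for the Newton-type method on a fixed horizon, with its own step estimate and a Cauchy sequence.

Here one argument about one step replaces all three. An iterate with increment $\Delta y$ and contraction factor $\delta$ is given the ball whose radius $r$ solves

$$r=\|\Delta y\|+\delta r .$$

The center moves by $\|\Delta y\|$, and the next radius is at most $\delta r$. Since shortening the horizon maps balls *onto* balls, the next ball lies in the projection of the present one. A fixed horizon is the case in which the projection is the identity, and the stationary point is then the intersection of the balls.

The ingredients have earlier sources. The integral estimate is the standard one for Newton-type methods (Bock [1]), and both its projected form and the identities (3.1) below occur in [3]. Nested balls are a classical device for contraction mappings. For a fixed equation, related arguments with invariant families of sets are given by Pták [10] and by Ferreira and Svaiter [6]. What this note adds is a ball inclusion that passes from one horizon to the next and is the only statement that has to be iterated.

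**1.1. Feedback on shrinking horizons.** The process is $x_{k+1}=f_k(x_k,u_k)$, $k=0,\dots,N-1$, with $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathbb R^{n_u}$. To a state $x$ at time $k\le N$ belongs the problem $P_k(x)$:

$$\min_{s,q}\ \sum_{i=k}^{N-1}L_i(s_i,q_i)+E(s_N)\quad\text{subject to}\quad s_k=x,\quad s_{i+1}=f_i(s_i,q_i)\ \ (k\le i<N).$$

Exact feedback would solve $P_k(x_k)$ and apply its first control $q_k$. As in [3], there are no inequality constraints.

**1.2. Overview.** The remaining sections have the following roles.

- Sections 2 and 3 define the Newton-type method and the real-time scheme and put their steps in a common form.
- Section 4 contains the contractivity theorem and its proof. No result from the references is used.
- Section 5 recovers the cost bound of [3] from the same balls.

## 2. Newton-type methods.

Collect the multipliers, states, and controls of $P_k(x)$ in

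$$y=(\lambda_k,s_k,q_k,\dots,\lambda_N,s_N)\in\mathbb R^{n_k}.$$

For $k<N$, let $\Pi^{k+1}:\mathbb R^{n_k}\to\mathbb R^{n_{k+1}}$ delete the leading block $(\lambda_k,s_k,q_k)$. The Lagrangians of the problems are given by $\mathcal L^N(y;x)=E(s_N)+\lambda_N^T(x-s_N)$ and

$$\mathcal L^k(y;x)=L_k(s_k,q_k)+\lambda_k^T(x-s_k)+\mathcal L^{k+1}\big(\Pi^{k+1}y;\,f_k(s_k,q_k)\big).\tag{2.1}$$

A *stationary point* of $P_k(x)$ is a zero of $g^k(\cdot\,;x):=\nabla_y\mathcal L^k(\cdot\,;x)$. The Karush–Kuhn–Tucker (KKT) matrix $\nabla_y^2\mathcal L^k(y)$ does not depend on $x$.

The approximation $J^k(y)$ of this matrix is formed stage by stage. The diagonal block belonging to $(s_i,q_i)$ is replaced by a matrix $H_i(s_i,q_i,\lambda_{i+1})$, the block belonging to $s_N$ by a matrix $H_N(s_N)$, and all other entries are kept.[^1] This covers the exact Newton method and the constrained Gauss–Newton method. The *increment* $\Delta y$ at $y$ is defined by

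$$g^k(y;x)+J^k(y)\Delta y=0.\tag{2.2}$$

[^1]: In [3, section 2.1] the multiplier argument is printed as $\lambda_{k+1}$. We read it as $\lambda_{i+1}$, in agreement with identity (2.4), which the proof there also uses.

**2.1. Structure of the KKT system.** Differentiating (2.1) with respect to the variables $\Pi^{k+1}y$ gives

$$\Pi^{k+1}g^k(y;x)=g^{k+1}\big(\Pi^{k+1}y;\,f_k(s_k,q_k)\big).\tag{2.3}$$

The error $R^k:=\nabla_y^2\mathcal L^k-J^k$ is block diagonal, and its blocks after stage $k$ are those of $R^{k+1}$. Thus

$$\Pi^{k+1}R^k(y)=R^{k+1}(\Pi^{k+1}y)\,\Pi^{k+1}.\tag{2.4}$$

## 3. Real-time and ordinary steps.

Let $y$ be an iterate for $P_k(x)$, with increment $\Delta y$. Its successor is

$$y^+:=\Pi(y+\Delta y),$$

with one of two choices of $\Pi$.

1. *Ordinary step.* Here $\Pi$ is the identity, and $y^+$ is again an iterate for $P_k(x)$.
2. *Real-time step* ($k<N$). Here $\Pi=\Pi^{k+1}$. The control $u:=q_k+\Delta q_k$ is applied, and $y^+$ is an iterate for $P_{k+1}(f_k(x,u))$.

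The real-time iteration scheme takes $N$ real-time steps from a guess $y^0$ for $P_0(x_0)$. This defines iterates $y^k$, increments $\Delta y^k$, controls $u_k$, and undisturbed states $x_{k+1}=f_k(x_k,u_k)$.

When a single step is considered, we write $g,J,R$ for the data of the old problem and $g^+,J^+,R^+$ for those of the new one. Both kinds of step satisfy

$$g^+(y^+)=\Pi\,g(y+\Delta y),\qquad \Pi R(z)=R^+(\Pi z)\,\Pi,\tag{3.1}$$

whenever $y+\Delta y$ and $z$ lie in the domain of the old problem. For an ordinary step there is nothing to show. For a real-time step, the first block row of (2.2) says that $s_k+\Delta s_k=x$. The first identity is therefore (2.3) at the point $y+\Delta y$, and the second is (2.4).

## 4. Contractivity by nested balls.

Let $D_0$ be a neighborhood of $y^0$, and put $D_{k+1}:=\Pi^{k+1}D_k$. As in [3], the spaces $\mathbb R^{n_k}$ carry norms that are *compatible*:

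$$\|\Pi^{k+1}y\|\le\|y\|,\qquad\|(\Pi^{k+1})^T\tilde y\|=\|\tilde y\|.$$

We omit the index of a norm, since its argument determines it. The closed ball with center $z$ and radius $\rho$ is denoted by $B(z,\rho)$.

**THEOREM 4.1** (Diehl, Bock, and Schlöder [3]). *For $k=0,\dots,N$, let $\mathcal L^k$ be twice continuously differentiable on $D_k$, and let $J^k$ be continuous and invertible there. Let $0\le\kappa<1$ and $0\le\omega<\infty$. Suppose that for every $k$ and every segment $y_t=y+tv$, $0\le t\le1$, in $D_k$,*

$$\big\|J^k(y_1)^{-1}R^k(y_t)\,v\big\|\le\kappa\|v\|,\tag{4.1a}$$

$$\big\|J^k(y_1)^{-1}\big(J^k(y_t)-J^k(y)\big)v\big\|\le\omega t\|v\|^2,\tag{4.1b}$$

*and, if $k<N$,*

$$\big\|J^{k+1}(\Pi^{k+1}y_1)^{-1}\,\Pi^{k+1}\big(J^k(y_t)-J^k(y)\big)v\big\|\le\omega t\|v\|^2.\tag{4.1c}$$

*Write $\delta_k:=\kappa+\frac\omega2\|\Delta y^k\|$, and suppose that*

$$\delta_0<1\qquad\text{and}\qquad B_0:=B\Big(y^0,\frac{\|\Delta y^0\|}{1-\delta_0}\Big)\subset D_0.\tag{4.1d}$$

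*Then the real-time iterates $y^0,\dots,y^N$ of the undisturbed process are well defined, and*

$$y^k\in\Pi^k\cdots\Pi^1B_0\subset D_k,\tag{4.2}$$

$$\|\Delta y^{k+1}\|\le\delta_k\|\Delta y^k\|\le\delta_0\|\Delta y^k\|\qquad(k<N).\tag{4.3}$$

*For each $k$, ordinary steps from $y^k$ converge to a stationary point $y_*^k$ of $P_k(x_k)$, and*

$$\|y^k-y_*^k\|\le\frac{\|\Delta y^k\|}{1-\delta_k}\le\frac{(\delta_0)^k\|\Delta y^0\|}{1-\delta_0}.\tag{4.4}$$

*Proof.* To an iterate $y\in D_k$ for a problem $P_k(x)$ we attach

$$\delta:=\kappa+\frac\omega2\|\Delta y\|,\qquad r:=\frac{\|\Delta y\|}{1-\delta},\qquad B:=B(y,r),$$

the last two when $\delta<1$. Call $y$ *admissible* if $\delta<1$ and $B\subset D_k$. We claim that a step of either kind takes an admissible $y$ to an admissible $y^+$, with

$$\|\Delta y^+\|\le\delta\|\Delta y\|,\qquad\delta^+\le\delta,\qquad r^+\le\delta r,\qquad B^+\subset\Pi B.\tag{4.5}$$

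*One step.* Since $\|\Delta y\|\le r$, the segment $y_t=y+t\Delta y$ lies in $B\subset D_k$. Its projection, which ends at $y^+$, lies in the new domain $\Pi D_k$. We have $g(y)=-J(y)\Delta y$ and $g'=R+J$, so (3.1) gives

$$g^+(y^+)=\Pi g(y_1)=\int_0^1\Big[R^+(\Pi y_t)\,\Pi\Delta y+\Pi\big(J(y_t)-J(y)\big)\Delta y\Big]\,dt.$$

Multiply by $J^+(y^+)^{-1}$. The left side becomes $-\Delta y^+$. The first term of the integrand then has norm at most $\kappa\|\Pi\Delta y\|\le\kappa\|\Delta y\|$, by (4.1a) on the projected segment. The second has norm at most $\omega t\|\Delta y\|^2$, by (4.1b) for an ordinary step and (4.1c) for a real-time step. Hence $\|\Delta y^+\|\le\delta\|\Delta y\|$. It follows that $\delta^+\le\delta$, and then that $r^+\le\delta r$.

Every $w\in B^+$ is the image under $\Pi$ of the point $y_1+\Pi^T(w-y^+)$, and this point lies in $B$ because

$$\|y_1+\Pi^T(w-y^+)-y\|\le\|\Delta y\|+\delta r=r.\tag{4.6}$$

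So $B^+\subset\Pi B\subset\Pi D_k$, and the claim is proved.

*Repeated real-time steps.* By (4.1d), $y^0$ is admissible, and hence so is every $y^k$. Let $B_k$ be its ball and $r_k$ the radius. Then (4.5) gives (4.2), (4.3), and $r_k\le(\delta_0)^kr_0$.

*Repeated ordinary steps.* Starting from $y^k$, these produce nested closed balls in $B_k$ whose radii tend to zero. The centers converge to the common point $y_*^k$ of the balls, and the increments tend to zero. Passing to the limit in (2.2) gives $g^k(y_*^k;x_k)=0$. Finally, $\|y^k-y_*^k\|\le r_k\le(\delta_0)^kr_0$, which is (4.4). ∎

*Remark* 1. The points $y_*^k$ are those constructed in [3]; neither proof asserts that they are unique or minimizing. The boundedness of $(J^k)^{-1}$ assumed there is not needed. The original proof also relies on the inclusions $y^k+t\Delta y^k\in D_k$ and $B_k\subset D_k$ without checking them explicitly. Both are part of the induction above.

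*Remark* 2. It suffices to assume (4.1b) for $k=0$. Indeed, the balls $B_k$ are obtained without (4.1b), and at time $k+1$ this condition is used only for segments in $B_{k+1}$. The map in (4.6) lifts such a segment isometrically to a segment in $B_k$ with constant leading block. Since $J^{k+1}(\Pi^{k+1}z)$ is the trailing submatrix of $J^k(z)$, condition (4.1c) for the lifted segment is (4.1b) for the given one.

## 5. Comparison with the stationary trajectory.

Let $F_{\rm real}:=\sum_{i=0}^{N-1}L_i(x_i,u_i)+E(x_N)$ be the closed-loop cost, and let $F_*$ be the objective of $P_0(x_0)$ at $y_*^0$. If $y_*^0$ is the minimizer, as it is taken to be in [3], then $F_*$ is the cost of exact optimal feedback. We state the Hessian bound of [3, Theorem 5.1] as a bound on the quadratic form, which is how it is used there. The closing Taylor argument is also taken from that paper.

**THEOREM 5.1** (excess cost [3]). *Under the hypotheses of Theorem 4.1, suppose that $|v^T\nabla_y^2\mathcal L^0(y)v|\le C\|v\|^2$ for all $y\in B_0$ and all $v$. Then*

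$$F_{\rm real}\le F_*+2C\Big(\frac{\delta_0}{1-\delta_0}\Big)^2\|\Delta y^0\|^2.\tag{5.1}$$

*For $\kappa=0$ the last term equals $\frac C2\big(\frac{\omega}{1-\delta_0}\big)^2\|\Delta y^0\|^4$.*

*Proof.* Start from $z^N:=y^N+\Delta y^N\in B_N$ and lift backward by the map in (4.6):

$$z^k:=y^k+\Delta y^k+(\Pi^{k+1})^T(z^{k+1}-y^{k+1})\in B(y^k+\Delta y^k,\delta_kr_k)\subset B_k.$$

Each lift prefixes the leading block of $y^k+\Delta y^k$, whose state and control are $x_k$ and $u_k$, and the state in $z^N$ is $x_N$. Thus $z^0$ carries the closed-loop trajectory and is feasible for $P_0(x_0)$.

The point $y_*^0$ is feasible as well. It lies in the ball reached by one ordinary step from $y^0$. Hence both points belong to $B(y^0+\Delta y^0,\delta_0r_0)\subset B_0$. At feasible points the Lagrangian equals the objective, so Taylor's formula at the stationary point $y_*^0$ yields

$$F_{\rm real}-F_*=\mathcal L^0(z^0;x_0)-\mathcal L^0(y_*^0;x_0)\le\frac C2\|z^0-y_*^0\|^2\le\frac C2(2\delta_0r_0)^2.$$

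This is (5.1). For $\kappa=0$, insert $\delta_0=\frac\omega2\|\Delta y^0\|$ in the numerator. ∎

## 6. Conclusions.

Under the local hypotheses of [3], and for an undisturbed process without inequality constraints, contractivity of the real-time iterations reduces to the one-step statement (4.5). Repeated with projections, it controls the real-time iterates. Repeated with the identity, it produces the stationary points and bounds their distance. The proof needs one integral estimate and one triangle inequality for the balls, with no expansion of the iterates, no summation of series, and no second analysis for the fixed horizon.

## REFERENCES

[1] H. G. Bock, *Randwertproblemmethoden zur Parameteridentifizierung in Systemen nichtlinearer Differentialgleichungen*, Bonner Math. Schriften 183, University of Bonn, Bonn, 1987.

[2] M. Diehl, H. G. Bock, and J. P. Schlöder, *Newton-type methods for the approximate solution of nonlinear programming problems in real time*, in High Performance Algorithms and Software for Nonlinear Optimization, G. Di Pillo and A. Murli, eds., Kluwer, Dordrecht, 2002, pp. 177–200.

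[3] M. Diehl, H. G. Bock, and J. P. Schlöder, *A real-time iteration scheme for nonlinear optimization in optimal feedback control*, SIAM J. Control Optim., 43 (2005), pp. 1714–1736.

[4] M. Diehl, H. G. Bock, J. P. Schlöder, R. Findeisen, Z. Nagy, and F. Allgöwer, *Real-time optimization and nonlinear model predictive control of processes governed by differential-algebraic equations*, J. Process Control, 12 (2002), pp. 577–585.

[5] M. Diehl, R. Findeisen, F. Allgöwer, H. G. Bock, and J. P. Schlöder, *Nominal stability of the real-time iteration scheme for nonlinear model predictive control*, preprint, Institute for Mathematics and its Applications, University of Minnesota, 2003.

[6] O. P. Ferreira and B. F. Svaiter, *Kantorovich's theorem on Newton's method*, arXiv:1209.5704, 2012.

[7] J. Frey, A. Nurkanović, and M. Diehl, *Advanced-step real-time iterations with four levels – new error bounds and fast implementation in acados*, arXiv:2403.07101, 2024.

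[8] D. Liao-McPherson, M. Nicotra, and I. Kolmanovsky, *Time distributed optimization for model predictive control: Stability, robustness, and constraint satisfaction*, arXiv:1903.02605, 2019.

[9] J. Pannek, J. Michael, and M. Gerdts, *A general framework for nonlinear model predictive control with abstract updates*, arXiv:1309.1610, 2013.

[10] V. Pták, *Nondiscrete mathematical induction and iterative existence proofs*, Linear Algebra Appl., 13 (1976), pp. 223–238.

[11] Q. Tran Dinh, C. Savorgnan, and M. Diehl, *Real-time sequential convex programming for optimal control applications*, arXiv:1105.3427, 2011.

[12] A. Zanelli, Q. Tran-Dinh, and M. Diehl, *Stability analysis of real-time methods for equality constrained NMPC*, arXiv:1912.03140, 2019.
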